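# Causal Structure Learning with Fewer Samples than Variables and without Strong Faithfulness

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract.** We study how much of a causal graph on $d$ variables can be learned from $n\ll d$ samples when the graph is arbitrary and its linear coefficients are random. Strong faithfulness, on which the usual guarantees rest, typically fails in this setting. We show that it is not needed. If the variances and the in-degrees are bounded, all but a vanishing fraction of the skeleton can be recovered if and only if $n/\log d\to\infty$. With bounded total degree, a polynomial-time form of Total Conditioning also finds the V-structures, at the rate $\sqrt{\log d/n}$, which is optimal up to logarithmic factors in $n$. We then prove two limits that hold for every algorithm. Recovering most of the completed PDAG takes about $d^2$ samples. Without a bound on the variances, recovering most of the skeleton takes $e^{\Theta(d)}$ samples, even for polytrees with bounded random coefficients and a known moral graph.

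## 1 Introduction

Causal discovery from observational data relies on faithfulness: every conditional independence must be explained by the graph. The usual justification is that randomly chosen coefficients are faithful with probability one (Spirtes *et al.*, 1993). This says nothing about a given sample size (Robins *et al.*, 2003). High-dimensional guarantees therefore assume *strong* faithfulness, meaning that the relevant nonzero partial correlations all exceed some $\lambda$ (Kalisch and Bühlmann, 2007). Uhler *et al.* (2013) showed that random coefficients do not justify this assumption. Already on a rooted tree with coefficients uniform on $[-1,1]$, it holds with probability at most $(1-\lambda)^{d-1}$. As $\lambda$ must exceed $n^{-1/2}$, such guarantees are nearly empty until $n$ is of order $d^2$.

Pellet and Elisseeff (n.d.) proposed the Total Conditioning (TC) algorithm. It estimates the moral graph, searches locally for spurious links and V-structures, and then propagates orientations. They evaluated it by drawing random coefficients on fixed networks and counting structural errors, and they left the case $n<d$ as an unsolved challenge.

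This report answers that question for their measure of performance. The three steps of TC turn out to have very different costs. On graphs of bounded degree, the best possible number of samples for a small fixed fraction of errors is as follows.

| Target | Bounded variances | No variance bound |
|---|---|---|
| Step 1: moral graph | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Step 2: skeleton and V-structures | $\Theta(\log d)$ | $e^{\Theta(d)}$ |
| Step 3: completed PDAG | $d^2$, up to logarithms | $e^{\Theta(d)}$ |

With bounded variances, the $\log d$ threshold for the skeleton also holds for networks with arbitrarily large hubs. The upper bounds rest on an estimate of the probability of near-cancellation that does not depend on the size of the network.

Section 2 describes the model. Section 3 presents the algorithm and its guarantees, and section 4 the lower bounds. We discuss related work and remaining gaps in section 5 and conclude in section 6. Proofs are in the appendices.

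## 2 Background

### 2.1 Random Causal Models

Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $d\ge3$ variables. We observe $n$ independent samples from the structural equation model
$$Z=\sum_{X\in\mathbf{Pa}(Z)}w_{XZ}\,X+\sigma_Z\,\varepsilon_Z,\qquad Z\in\mathbf V,$$
where the $\varepsilon_Z$ are independent standard Gaussians.

**Definition 2.1 (Random model)** *Let $K\ge1$. A $K$-random model consists of a fixed DAG, fixed noise variances $\sigma_Z^2\in[1/K,K]$, and independent random coefficients $w_{XZ}\in[-K,K]$, each with a density bounded by $K$.*

The coefficients are drawn once, before the data. The graph, the noise variances and the densities are unknown, and the densities may differ between arcs. The definition covers coefficients uniform on $[0.2,1]$, as in the TC experiments, and on $[-1,1]$, as in Uhler *et al.* (2013). It also covers uniform perturbations of arbitrary bounded coefficients, in the spirit of smoothed analysis (Spielman and Teng, 2004). Probabilities refer to the coefficients and the data together.

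For $\Gamma\ge1$ we use two classes of $K$-random models in which every variable almost surely has variance at most $\Gamma$:

- $\mathcal D(\Delta,K,\Gamma)$, where every node has at most $\Delta$ neighbors;
- $\mathcal I(k,K,\Gamma)$, where every node has at most $k$ parents and any number of children.

### 2.2 Graphs and Structural Errors

The *Markov blanket* $\mathbf{Mb}(Y)$ consists of the parents of $Y$, its children, and their other parents. The *moral graph* links each node to its blanket. A *V-structure* is a triple $X\to Z\leftarrow Y$ with $X,Y$ nonadjacent. The skeleton and the V-structures determine the completed partially directed graph (CPDAG) of the equivalence class, through the rules of Meek (1995).

**Definition 2.2 (Structural errors)** *We divide each of the following counts by $d$:*

- $\mathrm{err}_{\rm mor}$: *missing and extra edges of the moral graph;*
- $\mathrm{err}_{\rm sk}$: *missing and extra edges of the skeleton;*
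- $\mathrm{err}_{\rm pat}$: *skeleton errors plus missing and extra V-structures;*
- $\mathrm{err}_{\rm cp}$: *pairs of nodes on which the estimate and the true CPDAG differ.*

*The minimax risk $R_\bullet(\mathcal C)$ is the infimum over all estimators of $\sup_{\mathcal C}\mathbb E\,\mathrm{err}_\bullet$.*

### 2.3 Partial Correlation

Let $\Sigma$ be the covariance matrix and $\Theta=\Sigma^{-1}$. For $\mathbf A\subseteq\mathbf V$, let $\Theta^{\mathbf A}=(\Sigma_{\mathbf{AA}})^{-1}$. If $\mathbf A=\mathbf S\cup\{X,Y\}$, then
$$\rho_{XY\cdot\mathbf S}=-\frac{\Theta^{\mathbf A}_{XY}}{\sqrt{\Theta^{\mathbf A}_{XX}\Theta^{\mathbf A}_{YY}}},\qquad \frac1{\Theta^{\mathbf A}_{XX}}=\operatorname{Var}(X\mid\mathbf A\setminus X).\tag{1}$$
The partial correlation vanishes whenever $\mathbf S$ *d*-separates $X$ and $Y$. Hats denote quantities computed from the uncentered sample covariance $\hat\Sigma$.

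Throughout, we write
$$t=\sqrt{\frac{\log(nd)}n},\qquad h(x)=\begin{cases}x\log(e/x),&0<x\le1,\\ 1,&x>1.\end{cases}$$
The function $h$ is nondecreasing, and $h(ax)\le a\,h(x)$ for $a\ge1$.

## 3 Local Total Conditioning for Causal Discovery

### 3.1 LTC Algorithm

When $n<d$, we cannot condition on all variables. Local Total Conditioning (LTC) selects a few predictors for each variable and conditions on all of those. It has one integer parameter $\Delta\ge1$. Put
$$s=\Delta^2,\qquad\delta=15\sqrt s\,t,$$
and say that a sample partial correlation *vanishes* if its absolute value is at most $3\delta$.

**Algorithm 1** The Local Total Conditioning algorithm

1. *Markov blankets.* For each $Y$, find a set $\mathbf T$ of at most $s$ other variables that minimizes the residual sum of squares of $Y$. Let $\hat{\mathbf M}(Y)$ be the set of $X\in\mathbf T$ for which $\hat\rho_{XY\cdot\mathbf T\setminus X}$ does not vanish.
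2. *Spurious links and V-structures.*
   - (a) For each $Y$ and $X\in\hat{\mathbf M}(Y)$, *accept* every $\mathbf S\subseteq\hat{\mathbf M}(Y)\setminus X$ for which $\hat\rho_{XY\cdot\mathbf S}$ vanishes. Let $\mathbf U(Y,X)$ be the union of the accepted sets.
   - (b) Let $\hat{\mathbf N}(Y)$ be the set of $X\in\hat{\mathbf M}(Y)$ with no accepted set. If it has more than $\Delta$ elements, replace it by $\emptyset$. Link $Y$ to each element of $\hat{\mathbf N}(Y)$.
   - (c) Report $X\to Z\leftarrow Y$ whenever $X\in\hat{\mathbf M}(Y)\setminus\hat{\mathbf N}(Y)$, $Z\in\hat{\mathbf N}(X)\cap\hat{\mathbf N}(Y)$ and $Z\notin\mathbf U(Y,X)$.
3. *Constraint propagation.* Apply Meek's rules, resolving any conflicts arbitrarily.

Step 1 takes $\mathcal O(d^{s+1})$ regressions, and Step 2 takes $\mathcal O(ds2^s)$ tests. A faster Step 1 is given in section 3.4.

### 3.2 Significance Tests

The tests of Step 2 can be misled when several paths nearly cancel. A partial correlation is a function of all the coefficients, and its algebraic degree can grow with $d$. Nevertheless, the randomness in a single structural equation keeps it away from zero.

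**Lemma 3.1 (Near-cancellation)** *Consider a $K$-random model on any DAG. Let $Z$ have at most $k$ parents, let $X,Y$ be distinct elements of $\mathbf{Pa}(Z)\cup\{Z\}$, and let $\mathbf A$ be any fixed set containing $X,Y,Z$. For all $\eta>0$ and $\Gamma\ge1$,*
$$\mathbb P\Big(|\Theta^{\mathbf A}_{XY}|\le\eta\ \text{ and }\ \operatorname{Var}(P)\le\Gamma\text{ for all }P\in\mathbf{Pa}(Z)\setminus\mathbf A\Big)\le h(16k^3K^5\,\Gamma\eta).$$

The lemma applies to an adjacent pair given any set, and to any pair given a set that contains a common child.

It is a bound for one conditioning set, so the number of sets tried must be kept small. This is the statistical role of Step 1. Consider a standard Gaussian $H$ and, for $i\le m$,
$$X_i=a_iH+\varepsilon_i,\qquad Y_i=b_iH-c_iX_i+\varepsilon_i',\qquad Z_i=g_iH+\varepsilon_i''.$$
Let $a_i,b_i$ be uniform on $[0.9,1.1]$, $c_i$ on $[0.3,0.35]$, and $g_i$ on $[0.5,1.5]$. Then
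$$\operatorname{Cov}(X_i,Y_i\mid Z_j)=\frac{a_i(b_i-c_ia_i)}{1+g_j^2}-c_i ,$$
which is zero at some value of $g_j$ in $[0.7,1.4]$. With high probability the $g_j$ have gaps $\mathcal O(\log m/m)$. Hence every arc $X_i\to Y_i$ has some $Z_j$ with $|\rho_{X_iY_i\cdot Z_j}|=\mathcal O(\log d/d)$. A search over all first-order conditioning sets, with any threshold above that level, deletes at least a quarter of the arcs even when given exact partial correlations. The blankets of $X_i$ and $Y_i$ contain no $Z_j$.

### 3.3 Guarantees

Call $Y$ *resolved* if the following three conditions hold.

- $\hat{\mathbf M}(Y)=\mathbf{Mb}(Y)$.
- The members of $\mathbf{Mb}(Y)$ with no accepted set are exactly the neighbors of $Y$.
- For every other $X\in\mathbf{Mb}(Y)$, a common neighbor of $X$ and $Y$ lies outside $\mathbf U(Y,X)$ exactly when it is a common child.

The first result assumes sparsity at one variable only.

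**Theorem 3.2 (One variable)** *In a $K$-random model on any DAG, if $|\mathbf{Mb}(Y)|\le s$, then*
$$\mathbb P(Y\text{ is not resolved and all variances are at most }\Gamma)\le C(\Delta,K,\Gamma)\,h(t).$$

**Theorem 3.3 (Bounded degree)** *Consider a $K$-random model of maximum degree at most $\Delta$. For any $\Gamma\ge1$, let $\tau$ be the expected fraction of variables whose variance exceeds $\Gamma$. With $C=C(\Delta,K)$, LTC satisfies*
$$\mathbb E\,\mathrm{err}_{\rm mor}\le C\,h(t),\qquad \mathbb E\,\mathrm{err}_{\rm pat}\le C\big(h(\Gamma t)+\tau\big),\qquad \mathbb E\,\mathrm{err}_{\rm cp}\le Cd\big(h(\Gamma t)+\tau\big).$$
*The last bound also holds for the probability that the returned CPDAG is not exactly correct.*

**Theorem 3.4 (Networks with hubs)** *On $\mathcal I(k,K,\Gamma)$, LTC with any $\Delta\ge k$ satisfies*
$$\mathbb E\,\mathrm{err}_{\rm sk}\le\frac{6k^2}{\Delta}+C(\Delta,K,\Gamma)\,h(t).$$
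*For fixed $k\ge1$, $K\ge1$ and $\Gamma\ge2$, as $d\to\infty$,*
$$R_{\rm sk}\big(\mathcal I(k,K,\Gamma)\big)\to0\quad\Longleftrightarrow\quad n/\log d\to\infty .$$

### 3.4 LTC$_{\rm lp}$ Algorithm

Pellet and Elisseeff suggested regularization as a way past $n=d$. For bounded degree this works, using the regularized inverse of Cai *et al.* (2011). Let $\Lambda=K^3(\Delta+1)^2$. The variant LTC$_{\rm lp}$ replaces Step 1 by the following.

1. For each $Y$, minimize $\|\theta\|_1$ subject to $\|\hat\Sigma\theta-e_Y\|_\infty\le\Lambda\Gamma\delta$. Let $\hat{\mathbf M}(Y)=\{X\ne Y:|\theta_X|>2\Lambda^2\Gamma\delta\}$. Use $\emptyset$ if the program is infeasible or this set has more than $s$ elements.

**Theorem 3.5** *On $\mathcal D(\Delta,K,\Gamma)$, LTC$_{\rm lp}$ satisfies the bounds of Theorem 3.3 for $\mathrm{err}_{\rm pat}$ and $\mathrm{err}_{\rm cp}$, with $\tau=0$.*

Steps 1 and 2 now take $d$ linear programs and $\mathcal O(ds2^s)$ tests. The exponent of $d$ in the run time no longer depends on the degree.

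## 4 Lower Bounds

In this section $c>0$ denotes an absolute constant. The first result shows that, for fixed $\Gamma$, the rates for Steps 1 and 2 are optimal up to logarithmic factors in $n$.

**Theorem 4.1** *For $d\ge45$, both $R_{\rm mor}$ and $R_{\rm sk}$ on $\mathcal D(1,1,2)$ are at least $c\min\{1,\sqrt{\log d/n}\}$.*

The extra factor $d$ for Step 3 is also necessary, because one doubtful V-structure can orient a large part of the graph.

**Theorem 4.2** *For $d\ge4$, $R_{\rm cp}(\mathcal D(4,2,2))\ge c\min\{1,d/\sqrt n\}$.*

Finally, the variance bound cannot be dropped from Step 2.

**Theorem 4.3** *Let $K=e^{10}$, $\Gamma\in[e^{55},\infty]$ and $d\ge19$. If $n\le\min\{\Gamma,e^d\}^{1/55}$, then*
$$R_{\rm sk}\big(\mathcal D(3,K,\Gamma)\big)\ge c .$$
*This remains true if the graph is known to be a disjoint union of polytrees, its moral graph is given, and all coefficients have magnitude in $[e^{-2},e^2]$.*

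The construction is a path along which the variance first grows and then decays. The path can be read in either direction, and both readings have bounded, independently random coefficients. Causes that enter where the variance is large attach to different nodes in the two readings, yet the two distributions are exponentially close.

For a small fixed error fraction and $e^{55}\le\Gamma\le e^d$, Step 2 therefore needs between order $\Gamma^{1/55}+\log d$ and order $\Gamma^2\log(\Gamma d)$ samples. With bounded degree, variances never exceed $e^{C(\Delta,K)d}$. Theorems 3.3 and 4.3 thus give the entries $e^{\Theta(d)}$ in the table of section 1.

## 5 Discussion

The ingredients of LTC are known. Its three steps are those of TC. Step 1 is essentially the best-subset method of Misra *et al.* (2020) for undirected models. The search inside a single blanket, with Lemma A.2, is due to Margaritis and Thrun (1999). Using all accepted sets for orientation resembles the conservative rule of Ramsey *et al.* (2006). The contribution here is Lemma 3.1, the guarantees that follow from it, and the lower bounds.

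To our knowledge, earlier structure-recovery guarantees with $n\ll d$ assume either a uniform margin or special noise. Kalisch and Bühlmann (2007) assume strong faithfulness. Van de Geer and Bühlmann (2013) replace it with a beta-min condition over all orderings. Gao *et al.* (2025) obtain optimal rates for polyforests under strong tree-faithfulness. Gao *et al.* (2022) and Daskalakis *et al.* (2025) assume equal noise variances, and the latter need no condition number bound. Theorem 4.3 shows that nothing similar holds when the noise variances are only bounded above and below. Mokhtarian *et al.* (2021) and Franquesa Monés *et al.* (2026) count error-free independence tests, which is a different resource.

The closest work to Lemma 3.1 is that of Uhler *et al.* (2013) and Lin *et al.* (2014), who study the volume of nearly unfaithful parameters by algebraic geometry. Their general bounds depend on the whole graph. The negative conclusions of Uhler *et al.* are compatible with ours: some tests are almost certainly misleading, but Theorem 3.2 confines the damage to a small fraction of the variables. Reisach *et al.* (2021) observed that growing variances can make simulated benchmarks easy. Theorem 4.3 shows that they can also make the problem exponentially hard.

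Some gaps remain. We have not determined the exact exponent of $\Gamma$. With hubs we have the threshold for consistency, but not the optimal rate. Our lower bounds use coefficients that may be near zero (Theorems 4.1 and 4.2) or whose laws differ between arcs (Theorem 4.3). They do not exclude better results when one particular coefficient law is known in advance. The constants are not optimized, and we report no experiments.

## 6 Conclusion

With random coefficients, bounded degree and bounded variances, almost all of the skeleton and V-structures can be learned from logarithmically many samples. Strong faithfulness is unnecessary, provided that the search for separating sets stays inside Markov blankets. What remains hard, for any method, is the long-range propagation of orientations and the growth of variance along causal paths.

## A Appendix: Correctness Proofs

**Proof of Lemma 3.1.** By symmetry, assume that $X$ is a parent of $Z$. Fix all coefficients except those into $Z$. Write $w_P=w_{PZ}$ and $\mathbf H=\mathbf{Pa}(Z)\setminus\mathbf A$.

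The joint density is the conditional density of $Z$ given its parents, times the product $q$ of all the other conditional densities. For each value $x_Z$, the function $q$ is the Gaussian density of the other variables under the intervention $do(Z=x_Z)$. It does not involve $w$.

The marginal of $q$ on $\mathbf A\setminus Z$ is proportional to $\exp(-\frac12x_{\mathbf A}^TQx_{\mathbf A})$. Under $q$, the conditional law of $\mathbf H$ given $x_{\mathbf A}$ is $N(Mx_{\mathbf A},\Omega)$. The matrices $Q,M,\Omega$ do not depend on $w$. Averaging the conditional density of $Z$ over this law gives
$$\Theta^{\mathbf A}=Q+\frac{\ell\ell^T}{v},\qquad \ell=e_Z-\sum_{P\in\mathbf{Pa}(Z)\cap\mathbf A}w_Pe_P-M^Tw_{\mathbf H},\qquad v=\sigma_Z^2+w_{\mathbf H}^T\Omega\,w_{\mathbf H}.\tag{2}$$

The intervention does not change the law of the parents of $Z$, and Gaussian conditioning does not increase variances. So when the variables of $\mathbf H$ have variance at most $\Gamma$,
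$$v\le K+k^2K^2\Gamma\le2k^2K^2\Gamma.\tag{3}$$

We next show that
$$\mathbb P(|\ell_Y|\le u)\le4kK^2u\quad\text{for all }u>0.\tag{4}$$
If $Y\ne Z$, then $\ell_Y$ is $-w_Y$ plus an independent term, so the probability is at most $2Ku$. If $Y=Z$, then $\ell_Y=1-\sum_{P\in\mathbf H}M_{PY}w_P$. When all $|M_{PY}|\le1/(2kK)$, we have $|\ell_Y|\ge1/2$, and the probability is at most $2u$. Otherwise some term $M_{PY}w_P$ has density at most $2kK^2$, and (4) follows by conditioning on the other terms.

Since $X\notin\mathbf H$ and $X\neq Y$, neither $v$ nor $\ell_Y$ depends on $w_X$. By (2), $v\Theta^{\mathbf A}_{XY}$ is an affine function of $w_X$ with slope $-\ell_Y$. Hence, for any $\eta'>0$,
$$\mathbb P(|v\Theta^{\mathbf A}_{XY}|\le\eta')\le\mathbb E\min\Big\{1,\frac{2K\eta'}{|\ell_Y|}\Big\}\le\int_0^1\min\Big\{1,\frac{8kK^3\eta'}{x}\Big\}dx=h(8kK^3\eta').$$
The second inequality uses (4). By (3), it remains to take $\eta'=2k^2K^2\Gamma\eta$. □

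**Lemma A.1** *Suppose $\delta\le1/3$. Given any coefficients, with probability at least $1-2/(nd)$,*
$$(1-\delta)\Sigma_{\mathbf{AA}}\preceq\hat\Sigma_{\mathbf{AA}}\preceq(1+\delta)\Sigma_{\mathbf{AA}}\quad\text{whenever }|\mathbf A|\le2s+1.\tag{5}$$
*On this event, $|\hat\rho-\rho|\le3\delta$ for every partial correlation involving at most $2s+1$ variables.*

*Proof.* The singular values of an $n\times a$ standard Gaussian matrix with $a\le n$ lie within $\sqrt a+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $a=\min\{d,2s+1\}$ and $u^2=2(a+1)\log(nd)$. Then $(\sqrt a+u)/\sqrt n\le\delta/3$. Whitening and a union bound over at most $d^a$ sets give (5).

The Schur complement is monotone and homogeneous. So (5) passes to the $2\times2$ conditional covariance matrix of any pair in $\mathbf A$. Scale that matrix to unit diagonal. Each entry is then estimated within $\delta$, and so $|\hat\rho-\rho|\le2\delta/(1-\delta)\le3\delta$. □

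**Lemma A.2** *If $X$ and $Y$ are not adjacent, some subset of $\mathbf{Mb}(Y)\setminus X$ d-separates them.*

*Proof.* Let $\mathbf W$ consist of $X$, $Y$ and their ancestors. By acyclicity it contains no common child of $X$ and $Y$. So in the moral graph of the DAG induced on $\mathbf W$, all neighbors of $Y$ lie in $\mathbf S=(\mathbf{Mb}(Y)\cap\mathbf W)\setminus X$. Thus $\mathbf S$ separates $X$ from $Y$ in that graph, which is equivalent to *d*-separation (Lauritzen *et al.*, 1990). □

**Lemma A.3** *The bound $\operatorname{Var}(X\mid\mathbf T)\ge\mu$ holds for all $X\notin\mathbf T$ with $|\mathbf T|\le2s$ in each of the following cases:*

*(i) all variances are at most $\Gamma$, and $\mu=(K\Gamma)^{-2s-1}$;*

*(ii) the maximum degree is at most $\Delta$, and $\mu=1/\Lambda$.*

*In case (ii), every row of $\Theta$ has $\ell_1$ norm at most $\Lambda$.*

*Proof.* (i) List $\mathbf T\cup X$ in topological order. Each variable has conditional variance at least $1/K$ given the earlier ones, so their covariance determinant is at least $K^{-2s-1}$. By Hadamard's inequality, $\det\Sigma_{\mathbf{TT}}\le\Gamma^{2s}$. The conditional variance is the ratio of the two determinants.

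(ii) We have $\Theta=\sum_Z\sigma_Z^{-2}f_Zf_Z^T$, with $f_Z=e_Z-\sum_Pw_{PZ}e_P$. At most $\Delta+1$ terms contribute to a given row, each with $\ell_1$ norm at most $K^3(\Delta+1)$. Finally, $\operatorname{Var}(X\mid\mathbf T)\ge1/\Theta_{XX}$. □

Fix $Y$ and write $\mathbf M=\mathbf{Mb}(Y)$. For $X\in\mathbf M$ and $\mathbf S\subseteq\mathbf M\setminus X$, call $(X,\mathbf S)$ *critical* if $X$ is adjacent to $Y$ or $\mathbf S$ contains a common child of $X$ and $Y$. The list of critical pairs depends on the graph only. It includes $(X,\mathbf M\setminus X)$ for every $X\in\mathbf M$.

**Lemma A.4** *Assume $|\mathbf M|\le s$, $\delta\le1/3$, the event (5), and the variance bound of Lemma A.3 with some $\mu$. Suppose that every critical pair satisfies*
$$\mu\,\big|\Theta^{\mathbf S\cup\{X,Y\}}_{XY}\big|>6\sqrt s\,\delta.\tag{6}$$
*Then $Y$ is resolved. For the conclusion $\hat{\mathbf M}(Y)=\mathbf M$, only the pairs $(X,\mathbf M\setminus X)$ are needed.*

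*Proof.* Given $\mathbf M$, the variable $Y$ is independent of all the others. So for every $\mathbf A\supseteq\mathbf M\cup Y$, the row of $Y$ in $\Theta^{\mathbf A}$ agrees with its row in $\Theta$. By (1) and (6), for every $\mathbf W\supseteq\mathbf M$ with $Y\notin\mathbf W$ and $|\mathbf W|\le2s$,
$$|\rho_{XY\cdot\mathbf W\setminus X}|>6\sqrt s\,\delta\ \text{ if }X\in\mathbf M,\qquad \rho_{XY\cdot\mathbf W\setminus X}=0\ \text{ if }X\in\mathbf W\setminus\mathbf M.\tag{7}$$

*Step 1.* Let $\mathbf T$ be the selected set and $\mathbf W=\mathbf T\cup\mathbf M$. Adding a predictor multiplies the residual sum of squares (RSS) by $1-\hat\rho^2$, where $\hat\rho$ is its sample partial correlation with $Y$. Add the elements of $\mathbf T\setminus\mathbf M$ to $\mathbf M$ one at a time. By (7) and Lemma A.1,
$$\mathrm{RSS}(\mathbf W)/\mathrm{RSS}(\mathbf M)\ge1-9s\delta^2 .$$
Suppose that some $X\in\mathbf M$ is not in $\mathbf T$. Then $\mathrm{RSS}(\mathbf W\setminus X)\le\mathrm{RSS}(\mathbf T)\le\mathrm{RSS}(\mathbf M)$, and so
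$$1-\hat\rho_{XY\cdot\mathbf W\setminus X}^2=\frac{\mathrm{RSS}(\mathbf W)}{\mathrm{RSS}(\mathbf W\setminus X)}\ge1-9s\delta^2 .$$
This gives $|\rho_{XY\cdot\mathbf W\setminus X}|\le3\sqrt s\,\delta+3\delta$, contradicting (7). Hence $\mathbf T\supseteq\mathbf M$. Applying (7) and Lemma A.1 to $\mathbf T$ gives $\hat{\mathbf M}(Y)=\mathbf M$.

*Step 2.* By (1), (6) and Lemma A.1, no critical pair is accepted. Thus neighbors of $Y$ have no accepted set, and no accepted set contains a common child. If $X\in\mathbf M$ is not adjacent to $Y$, the set from Lemma A.2 is accepted. Being *d*-separating, it contains every common neighbor that is not a common child. □

**Proof of Theorem 3.2.** We may assume $\delta\le1/3$, since otherwise the claim holds with a large enough constant. There are at most $s2^s$ critical pairs. To each we apply Lemma 3.1, taking for $Z$ the head of the arc between $X$ and $Y$, or else a common child in $\mathbf S$. This $Z$ is $Y$ or a child of $Y$. So $Z$ and its parents lie in $\mathbf M\cup Y$, and $Z$ has at most $s$ parents.

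By Lemmas A.1 and A.4, the probability in the theorem is at most
$$\frac2{nd}+s2^s\,h\big(96\,s^{7/2}K^5\,\Gamma\delta/\mu\big),\tag{8}$$
with $\mu$ from Lemma A.3(i). This is at most $C(\Delta,K,\Gamma)h(t)$. □

**Proof of Theorem 3.3.** Again assume $\delta\le1/3$; otherwise the bounds hold because all normalized errors are at most a constant depending on $\Delta$. Every blanket has at most $\Delta^2=s$ elements, and we may take $\mu=1/\Lambda$. The derivation of (8) then uses only the variances in $\mathbf{Mb}(Y)\cup Y$. Each variable belongs to at most $s+1$ such sets. The set $\mathbf B$ of unresolved variables therefore satisfies
$$\mathbb E|\mathbf B|\le Cd\,\big(h(\Gamma t)+\tau\big).\tag{9}$$

A skeleton error is a false report or an omission by an unresolved variable, so there are at most $2\Delta|\mathbf B|$ of them. If $Y$ and all of $\mathbf{Mb}(Y)$ are resolved, $Y$ reports exactly the V-structures of which it is an endpoint. At most $(s+1)|\mathbf B|$ variables fail this condition, and each accounts for at most $2s^2$ wrong or missing triples. This proves the bound on $\mathrm{err}_{\rm pat}$.

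If $\mathbf B$ is empty, Step 3 returns the true CPDAG. Since $\mathbb P(\mathbf B\ne\emptyset)\le\mathbb E|\mathbf B|$ and $\mathrm{err}_{\rm cp}\le2\Delta$ always, (9) gives both claims about the CPDAG.

For the moral graph, only the pairs $(X,\mathbf M\setminus X)$ matter. For these, all parents of $Z$ lie in $\mathbf A=\mathbf M\cup Y$. Lemma 3.1 then applies with $\Gamma=1$ and an empty variance condition. Hence $\mathbb P(\hat{\mathbf M}(Y)\ne\mathbf M)\le Ch(t)$, and each such $Y$ causes at most $2s$ errors. □

**Proof of Theorem 3.4.** We have $\sum_Y|\mathbf{Mb}(Y)|\le k(k+1)d$. Let $\mathbf B$ contain the variables that have a blanket larger than $s$ or are unresolved. By Theorem 3.2,
$$\mathbb E|\mathbf B|\le k(k+1)d/\Delta^2+Cd\,h(t).$$
Only variables in $\mathbf B$ report false edges, at most $\Delta$ each. If an arc is missed, its head is in $\mathbf B$ or has more than $\Delta$ neighbors. At most $2kd/\Delta$ variables are of the second kind. The number of errors is thus at most
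$$(\Delta+k)|\mathbf B|+2k^2d/\Delta ,$$
which gives the stated bound.

If $n/\log d\to\infty$, then $t\to0$. So $\limsup R_{\rm sk}\le6k^2/\Delta$ for every $\Delta\ge k$, and the risk tends to zero. The converse follows from Theorem 4.1, since $\mathcal D(1,1,2)\subseteq\mathcal I(k,K,\Gamma)$. □

**Proof of Theorem 3.5.** On the event (5), all entries of $\hat\Sigma-\Sigma$ are at most $\Gamma\delta$ in absolute value. By Lemma A.3(ii), the vector $\Theta e_Y$ is feasible. The minimizer therefore has $\|\theta\|_1\le\Lambda$, so $\|\Sigma\theta-e_Y\|_\infty\le2\Lambda\Gamma\delta$. Multiplying by $\Theta$ gives $\|\theta-\Theta e_Y\|_\infty\le2\Lambda^2\Gamma\delta$.

Hence $\hat{\mathbf M}(Y)=\mathbf M$ unless $|\Theta_{XY}|\le4\Lambda^2\Gamma\delta$ for some $X\in\mathbf M$. By Lemma 3.1 with $\mathbf A=\mathbf V$, where the variance condition is empty, this has probability at most $Ch(\Gamma t)$. The analysis of Steps 2 and 3 is unchanged. □

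## B Appendix: Proofs of the Lower Bounds

Each proof bounds the average risk under a prior on the class. Unused variables are isolated standard Gaussians. We use the following two-point bound: if nonnegative losses satisfy $L_0+L_1\ge D$ for every output, then
$$\mathbb E_PL_0+\mathbb E_QL_1\ge D\,\big(1-\mathrm{TV}(P,Q)\big).\tag{10}$$

**Proof of Theorem 4.1.** Let $m=\lfloor d/3\rfloor\ge15$. Take $2m$ sources and $m$ targets, and give the targets distinct single parents by a uniformly random injection. The coefficients are uniform on $[-1,1]$ and the noise variances are 1. The moral graph equals the skeleton.

Fix a target. Reveal its coefficient $w$, and the parents and coefficients of all other targets. Its own parent is uniform among $m+1$ sources. Each of the corresponding data laws has Kullback–Leibler divergence $\frac n2\log(1+w^2)$ from the law in which the target is an independent $N(0,1+w^2)$. By Fano's inequality, the parent is identified with probability at most
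$$\frac{nw^2/2+\log2}{\log(m+1)}.$$
This is at most $1/2$ when $|w|\le\eta:=\min\{1,\sqrt{\log(m+1)/(2n)}\}$, an event of probability $\eta$. So each target has a wrong neighborhood with probability at least $\eta/2$. An edge error concerns at most two targets, so the expected number of errors is at least $m\eta/4$. □

**Proof of Theorem 4.2.** Let $m=\lfloor(d-1)/3\rfloor$. Let $\mathcal G_0$ consist of the path $Z_0\to\dots\to Z_{2m}$ and the arcs $Z_{i-1}\to Y_i\to Z_i$ for $1\le i\le m$. Let $\mathcal G_i$ be $\mathcal G_0$ without $Z_{i-1}\to Y_i$. Take unit noise variances and coefficients with the uniform law $\pi$ on $[-1/3,1/3]$. By induction, all variances are at most $9/5$.

The graph $\mathcal G_0$ has no V-structure, so its CPDAG is undirected. In each $\mathcal G_i$, the V-structure at $Z_i$ orients the rest of the path, including its last $m$ arcs.

Let $P_i$ be the law of the data under $\mathcal G_i$, with the coefficients integrated out. As the coefficients are independent, $P_i$ factorizes into the conditional laws of each data column given its parent columns. Let $z,y\in\mathbb R^n$ be the columns of $Z_{i-1}$ and $Y_i$. By the symmetry of $\pi$,
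$$F_i:=\frac{dP_i}{dP_0}=\Big(\int\cosh(w\langle z,y\rangle)\,e^{-w^2\|z\|^2/2}\,\pi(dw)\Big)^{-1}\le C(1+\|z\|).$$
Under $P_0$, the ratio $F_i$ has mean 1 given the columns that precede $Y_i$. So the variables $F_i-1$ are orthogonal, and $\mathbb EF_i^2\le C\,\mathbb E(1+\|z\|)\le C'\sqrt n$. For $\bar P=\frac1m\sum_{i\ge1}P_i$, it follows that
$$\chi^2(\bar P\,\|\,P_0)\le C'\sqrt n/m .$$
We have $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}\ge\frac1{2(1+\chi^2)}$ (Tsybakov, 2009, section 2.4). The result follows from (10), with the losses counted on the last $m$ arcs and $D=m$. □

**Proof of Theorem 4.3.** For an integer $m\ge1$, we build a block of $18m+1$ variables on which any estimator makes at least $0.09m$ skeleton errors on average when $n\le e^{2m}$.

*The block.* It has a bridge $Z_0,\dots,Z_m$ and standard Gaussian sources $W_1,\dots,W_m$. It also has a left arm $X_0,\dots,X_{8m}$ with $X_0=Z_0$, and a right arm $Y_0,\dots,Y_{8m}$ with $Y_0=Z_m$. All link parameters below are positive and independent.

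Each arm link has parameters $\alpha_j,\beta_j$, with $\log\alpha_j^2$ uniform on $[3,4]$ and $\log\beta_j^2$ uniform on $[0,1]$. It is used in one of two directions:
$$\text{outward: }\ \alpha_jX_j=\beta_jX_{j-1}+\varepsilon,\qquad\qquad\text{inward: }\ \beta_jX_{j-1}=\alpha_jX_j+\varepsilon .$$
The right arm has its own parameters and the same equations.

Each bridge link has parameters $\gamma_i,\gamma_i',\lambda_i$, whose squares have logarithms uniform on $[0,1]$. Its equation is
$$\gamma_iZ_i-\gamma_i'Z_{i-1}-\lambda_iW_i=\varepsilon_i.\tag{11}$$

*The two priors.* Under the forward prior, $r$ is uniform on $\{1,\dots,8m\}$. The variable $X_r$ is a source of variance $1/u_r$, with $\log u_r$ uniform on $[-10,-6]$. Links $1,\dots,r$ of the left arm point inward, all other arm links point outward, and (11) is the structural equation of $Z_i$. Under the backward prior, the source is placed in the right arm in the same way, and (11) is the structural equation of $Z_{i-1}$.

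All these graphs are polytrees of degree at most 3 with the same moral graph. The forward skeleton links $W_i$ to $Z_i$, and the backward one links it to $Z_{i-1}$. They differ in $2m$ edges.

Condition on the graph and the noise variances. Each coefficient is then a fixed multiple of a parameter of its own. The coefficients are thus independent, with magnitudes in $[e^{-2},e^2]$ and densities at most $2e^2$. The noise variances lie in $[e^{-4},e^{10}]$.

Each of the at most $9m$ inward or bridge links multiplies $\max\{1,\text{variance}\}$ by at most $e^5$, and outward links do not increase it. Both priors are therefore mixtures of models in $\mathcal D(3,e^{10},e^{55m})$.

*Reversing an arm.* Under the forward prior, define $\tilde\alpha_j,\tilde\beta_j,u_{j-1}$ for $j=r,\dots,1$ by the identity
$$u_jx_j^2+(\beta_jx_{j-1}-\alpha_jx_j)^2=u_{j-1}x_{j-1}^2+(\tilde\alpha_jx_j-\tilde\beta_jx_{j-1})^2 .$$
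Explicitly,
$$\tilde\alpha_j^2=\alpha_j^2+u_j,\qquad\tilde\alpha_j^2\tilde\beta_j^2=\alpha_j^2\beta_j^2,\qquad\tilde\alpha_j^2u_{j-1}=\beta_j^2u_j.\tag{12}$$
On all other arm links, set $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$. This describes exactly the same distribution, with both arms pointing outward and with $Z_0$ a source of variance $1/u_0$.

In the coordinates $(\log\alpha^2,\log\beta^2,\log u)$, the map (12) preserves volume. Indeed, with $p=\alpha_j^2/\tilde\alpha_j^2$, its Jacobian is
$$\det\begin{pmatrix}p&0&1-p\\1&1&0\\0&1&1\end{pmatrix}=1 .$$
With $\zeta_j=\log(1+u_{j-1}/\tilde\beta_j^2)$, its inverse is
$$\log\alpha_j^2=\log\tilde\alpha_j^2-\zeta_j,\qquad\log\beta_j^2=\log\tilde\beta_j^2+\zeta_j,\qquad\log\frac{u_j}{u_{j-1}}=\log\frac{\tilde\alpha_j^2}{\tilde\beta_j^2}-\zeta_j.\tag{13}$$

*The priors overlap.* Define a reference law $\nu$ as follows. The outward parameters $(\tilde\alpha,\tilde\beta)$ of both arms and the bridge parameters have the independent laws given above. Independently, $\log u_0$ is uniform on $I=[-10-8m,\,-10-4m]$.

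Under $\nu$, run (13) along the left arm up to the first index $r$ with $\log u_r\ge-10$. Until then $0\le\zeta_j\le u_{j-1}<e^{-10}$, so each step increases $\log u$ by an amount in $[1,4]$. Hence
$$1\le r\le8m,\qquad\log u_r\in[-10,-6],\qquad\sum_{j\le r}u_{j-1}\le2e^{-10}.$$
Call the arm *valid* if all the recovered pairs $(\log\alpha_j^2,\log\beta_j^2)$, $j\le r$, lie in $[3,4]\times[0,1]$. Both $u_{j-1}$ and the event $\{j\le r\}$ are determined before link $j$ is revealed. Given this past, link $j$ violates validity with probability at most $2u_{j-1}$. So the arm is invalid with probability at most $4e^{-10}<0.001$.

At a valid point, volume preservation shows that the forward prior has density at least $\frac1{8m}\cdot\frac14$ in the outward logarithmic coordinates. The density of $\nu$ is $\frac1{4m}$. So the forward prior dominates $\nu/8$ on the set where the left arm is valid.

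Now put $\psi_i=\prod_{j\le i}\gamma_j'/\gamma_j$ and $u_0'=u_0/\psi_m^2$, and note that $|\log\psi_i^2|\le m$. Define $\nu'$ like $\nu$, but with $\log u_0'$ uniform on $I$. By the same argument, the backward prior, written with $Z_m$ as a source of variance $1/u_0'$, dominates $\nu'/8$ on the set where the right arm is valid. The complement of that set has $\nu'$-measure below $0.001$.

The laws $\nu$ and $\nu'$ coincide on the set where both $\log u_0$ and $\log u_0'$ lie in $I$. This set has measure at least $3/4$. Consequently, both priors dominate $\nu/8$ on a common set $E$ with $\nu(E)\ge0.74$.

*The distributions are close.* At a point of $E$, let $P$ and $Q$ be the forward and backward laws of one sample. The conditional laws of the arms given the bridge are identical. Put $\xi_i=Z_i/\psi_i$. Under both laws, (11) reads
$$\xi_i-\xi_{i-1}=\frac{\lambda_iW_i+\varepsilon_i}{\gamma_i\psi_i}.$$
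Let $J$ be the sum of these increments. Given all the $W_i$ and $\varepsilon_i$, the variable $\xi_0$ is $N(0,1/u_0)$ under $P$ and $N(-J,1/u_0)$ under $Q$. Thus
$$\mathrm{KL}(P\|Q)=\tfrac12u_0\,\mathbb EJ^2\le\tfrac12e^{-10-4m}\,m(e+1)e^m\le e^{-10-2m}.$$
For $n\le e^{2m}$, Pinsker's inequality gives $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})<0.005$. Choose each prior with probability $1/2$ and apply (10) on $E$. The expected number of skeleton errors in the block is at least
$$\tfrac12\cdot\tfrac18\cdot0.74\cdot0.995\cdot2m\ \ge\ 0.09\,m .$$

*Many blocks.* Take $m=\min\{\lfloor\log\Gamma/55\rfloor,\lfloor(d-1)/18\rfloor\}\ge1$. Then $e^{55m}\le\Gamma$ and $e^{2m}\ge\min\{\Gamma,e^d\}^{1/55}\ge n$. Use $\lfloor d/(18m+1)\rfloor\ge d/(38m)$ blocks with independent priors. For any one block, the data from the others act only as independent randomization, so the bounds add. The risk is at least $0.09/38$. □

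## Bibliography

T. Cai, W. Liu and X. Luo, 2011. *A constrained ℓ1 minimization approach to sparse precision matrix estimation*. Journal of the American Statistical Association, 106

C. Daskalakis, V. Kandiros and R. Yao, 2025. *Learning Gaussian DAG models without condition number bounds*. arXiv:2511.06164

K. R. Davidson and S. J. Szarek, 2001. *Local operator theory, random matrices and Banach spaces*. In *Handbook of the Geometry of Banach Spaces*, volume 1

M. Franquesa Monés, J. Zhang and C. Uhler, 2026. *On the number of conditional independence tests in constraint-based causal discovery*. arXiv:2603.21844

M. Gao, W. M. Tai and B. Aragam, 2022. *Optimal estimation of Gaussian DAG models*. arXiv:2201.10548

M. Gao, Y. Wang and B. Aragam, 2025. *Optimal structure learning and conditional independence testing*. arXiv:2507.05689

S. van de Geer and P. Bühlmann, 2013. *ℓ0-penalized maximum likelihood for sparse directed acyclic graphs*. Annals of Statistics, 41

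M. Kalisch and P. Bühlmann, 2007. *Estimating high-dimensional directed acyclic graphs with the PC-algorithm*. Journal of Machine Learning Research, 8

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer, 1990. *Independence properties of directed Markov fields*. Networks, 20

S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann, 2014. *Hypersurfaces and their singularities in partial correlation testing*. Foundations of Computational Mathematics, 14

D. Margaritis and S. Thrun, 1999. *Bayesian network induction via local neighborhoods*. In *Advances in Neural Information Processing Systems 12*

C. Meek, 1995. *Causal inference and causal explanation with background knowledge*. In *Proc. of the 11th Conf. on Uncertainty in Artificial Intelligence*

S. Misra, M. Vuffray and A. Y. Lokhov, 2020. *Information theoretic optimal learning of Gaussian graphical models*. In *Proc. of the Conf. on Learning Theory*

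E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash, 2021. *A recursive Markov boundary-based approach to causal structure learning*. arXiv:2010.04992

J.-P. Pellet and A. Elisseeff, n.d. *Partial correlation- and regression-based approaches to causal structure learning*. Technical report, IBM Research and ETH Zurich

J. Ramsey, P. Spirtes and J. Zhang, 2006. *Adjacency-faithfulness and conservative causal inference*. In *Proc. of the 22nd Conf. on Uncertainty in Artificial Intelligence*

A. Reisach, C. Seiler and S. Weichwald, 2021. *Beware of the simulated DAG! Causal discovery benchmarks may be easy to game*. In *Advances in Neural Information Processing Systems 34*

J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman, 2003. *Uniform consistency in causal inference*. Biometrika, 90

D. A. Spielman and S.-H. Teng, 2004. *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*. Journal of the ACM, 51

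P. Spirtes, C. Glymour and R. Scheines, 1993. *Causation, Prediction, and Search*. Springer

A. B. Tsybakov, 2009. *Introduction to Nonparametric Estimation*. Springer

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu, 2013. *Geometry of the faithfulness assumption in causal inference*. Annals of Statistics, 41(2):436–463
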